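# Independent Schoenberg matrices with algebraic decay: A lower bound for posterior contraction on spheres and its sharpness under truncation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately a multivariate field on the sphere $\mathbb S^d$, $d\ge2$, is recovered under the nonparametric covariance prior of Alegría et al. (2021). The field is observed at $N$ separated sites, with Gaussian nugget effects of unknown variance. The Schoenberg matrices are i.i.d. positive definite matrices multiplied by $(n+1)^{-1-\alpha}$, where $n$ is the degree and $\alpha>(d-1)/2$. First, we show that, whatever the true field, the posterior contracts no faster than $N^{-\alpha/(2\alpha+d+1)}$ in root mean square over the sites, provided the expansion is not truncated before degree $N^{2/(2\alpha+d+1)}$. We then show that this rate is exact for all sufficiently smooth fields, if in addition the truncation degree is $o(N^{1/d})$ and the Cholesky factors have independent entries, exponential-power on the diagonal and normal below it. For the bivariate prior that Alegría et al. fit to climate data, truncated at degree $\sqrt N/\log N$, the posterior attains the classical rate for smoothness $\beta$ if and only if $\beta\le2/3$. For smoother fields its rate stays at $N^{-1/5}$, every tempered posterior is faster by a power of $N$, and the sum of the nugget variances is underestimated by at least a multiple of $N^{-2/5}$.

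**Keywords and phrases:** Lower bound, matrix-valued covariance function, nonparametric Bayes, nugget effect, posterior contraction, sphere.

## 1. Introduction

This paper concerns Bayesian inference for vector-valued fields on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge2$, such as those arising in global climate data. A continuous isotropic covariance function for such a field is determined by a summable sequence of positive semi-definite matrices, one for each degree (Schoenberg, 1942; Yaglom, 1987). Alegría et al. (2021) obtain a nonparametric prior by giving these Schoenberg matrices independent random Cholesky factors. They show that its support is the whole class of such covariance functions, and they fit a truncated version, with nugget effects, to two reanalysis variables. The natural strengthening of a support theorem is a rate of posterior contraction. We ask how good that rate can be.

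Contraction rates on spheres and manifolds are known for Gaussian priors whose spectrum depends on a few parameters; see Castillo, Kerkyacharian and Picard (2014), Rosa et al. (2023) and Durastanti (2026). The closest work with infinitely many independent scales is that of Gao and Zhou (2016). They attain exact adaptive rates with blocks of geometrically growing size, using mixing densities designed for the testing approach of Ghosal, Ghosh and van der Vaart (2000). Agapiou and Castillo (2024) treat independent heavy-tailed coefficients, that is, blocks of size one. On the sphere, isotropy imposes blocks of size of order $n^{d-1}$, and neither analysis covers this case.

The usual route to lower bounds compares the prior masses of two balls (Castillo, 2008; Bhattacharya et al., 2016). Such a comparison applies equally to tempered posteriors, which in our model contract strictly faster for smooth fields. It therefore cannot give the sharp answer, and we argue differently. Our contributions are the following.

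1. For separated sites and Schoenberg matrices of size $n^{-1-\alpha}$, $\alpha>(d-1)/2$, we prove the lower bound $N^{-\alpha/(2\alpha+d+1)}$, uniformly over all true fields. It holds for the infinite expansion and for every truncation degree of at least $N^{2/(2\alpha+d+1)}$.
2. For truncation degrees $o(N^{1/d})$, and a class of Cholesky factors containing the one used by Alegría et al. (2021), we prove a matching upper bound. It identifies $d\alpha/(d+1)$ as the smoothness at which adaptation stops.
3. In that class we show that tempering improves the rate for smoother fields. If also $\alpha<(d+1)/2$, we show that the posterior underestimates the total nugget variance for those fields.

Section 2 describes the model. Contributions 1 and 2 are stated in Section 3, and contribution 3 in Section 4. Section 5 specializes them to the bivariate reanalysis model, and Section 6 discusses their scope. The proofs are collected in the Appendix.

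## 2. Background

### 2.1. Notation

A prime denotes transposition, $\otimes$ the Kronecker product, and $\preceq$ the positive semi-definite order. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The density of $\mathcal N(0,\Sigma)$ is $\varphi_\Sigma$, and $\mathrm{KL}$ is the Kullback–Leibler divergence.

Let $\mathcal Y_{n,1},\dots,\mathcal Y_{n,h_n}$ be a basis of the real spherical harmonics of degree $n$, orthonormal for the uniform probability measure. The dimensions $h_n$ increase with $n$, and $h_n\asymp(n+1)^{d-1}$. The addition formula reads
$$\sum_{l=1}^{h_n}\mathcal Y_{n,l}(x)\mathcal Y_{n,l}(y)=h_n\,g_n(x'y),$$
where $g_n$ is the Gegenbauer polynomial of index $(d-1)/2$, normalized by $g_n(1)=1$ (Dai and Xu, 2013).

Given sites $x_1,\dots,x_N$, we identify a field $f:\mathbb S^d\to\mathbb R^k$ with the vector of its $kN$ values, stacked component by component. Our loss is $\|f\|_N^2=\|f\|^2/N$.

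The letters $c,C$ denote positive constants that may change from line to line. They never depend on $N$, the truncation degree or the true field, and they depend on the sites only through $c_0$ below. All statements are for $N$ sufficiently large.

### 2.2. The Bayesian spectral model

Let $R=R_N\le\infty$ be the truncation degree. Given Schoenberg matrices $B_n=D_nD_n'$, the field is
$$Z=\sum_{n\le R}Z_n,\qquad Z_n=\sum_{l=1}^{h_n}z_{n,l}\,\mathcal Y_{n,l},$$
with independent $z_{n,l}\sim\mathcal N(0,B_n/h_n)$. Its covariance function is $\sum_{n\le R}B_n\,g_n(x'y)$. The data satisfy
$$Y\mid Z,T\sim\mathcal N(Z,T),\qquad T=\operatorname{diag}(\tau_1^2,\dots,\tau_k^2)\otimes I_N. \tag{1}$$
The nugget variances $\tau_j^2$ are uniform on an interval $[a,b]\subset(0,\infty)$, independently of each other and of the remaining parameters. Integrating out $Z$ gives model (31) of Alegría et al. (2021). The following conditions are in force throughout.

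- **B.1** The geodesic distance between any two sites is at least $c_0N^{-1/d}$, for a fixed $c_0>0$.
- **B.2** $D_n=s_n\Xi_n$, where $s_n=(n+1)^{-(1+\alpha)/2}$ and $\alpha>0$. The $\Xi_n$ are i.i.d. lower triangular matrices with almost surely positive diagonal entries and finite second moments.

The sites need not cover the sphere. Condition **B.2** holds for every prior that satisfies Conditions A.1–A.5 of Alegría et al. (2021) and under which the law of $D_n/s_n$ does not depend on $n$. The exponent $\alpha$ corresponds to $\varepsilon$ in their Theorem 9.

We write $\psi=((\Xi_n),(Z_n),T)$ for the parameter, $\Pi$ for its prior, $p_\psi$ for the density in (1), and $\Pi(\cdot\mid Y)$ for the posterior. The data are generated from $\mathcal N(f,T_0)$, with density $p_0$ and expectation $E_0$. Here $f$ is the true field, and $T_0$ is built from fixed values $\tau_{0,j}^2\in(a,b)$. The posterior risk is
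$$\mathcal R(f)=E_0\int\|Z-f\|_N^2\,\Pi(d\psi\mid Y).$$

## 3. A limit to posterior contraction

### 3.1. A lower bound for every true field

Define
$$\varepsilon_N=N^{-\alpha/(2\alpha+d+1)}.$$
Our main result is the following.

**Theorem 1.** *Let **B.1**–**B.2** hold with $\alpha>(d-1)/2$, and let $N^{2/(2\alpha+d+1)}\le R\le\infty$. Then there is $c>0$ such that*
$$\sup_f\,E_0\,\Pi\big(\|Z-f\|_N\le c\,\varepsilon_N\mid Y\big)\longrightarrow0,$$
*where the supremum is over all $f:\mathbb S^d\to\mathbb R^k$. In particular, $\inf_f\mathcal R(f)\ge c^2\varepsilon_N^2/2$.*

The bound applies even when $f=0$. Being uniform, it also applies when $f$ is random and independent of the noise, for instance Gaussian with any covariance function in the support of the prior.

The exponent has a simple heuristic explanation. At degree $n$ the prior supplies a squared norm of order $Ns_n^2$, spread over about $h_n$ directions. A signal with squared norm much smaller than $\sqrt{h_n}$ cannot be detected in $h_n$ noisy directions (see Baraud, 2002). Since the Schoenberg matrices are independent, the posterior does not pool evidence across degrees, and it retains this undetectable part. Splitting the following sum at $n=N^{2/(2\alpha+d+1)}$ gives
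$$\sum_{n\ge0}\min\big(Ns_n^2,\sqrt{h_n}\big)\asymp N\varepsilon_N^2. \tag{2}$$

The harmonics are not orthogonal over the sites, so the posterior does not actually factorize. The proof shows instead that the unusually small Schoenberg matrices can be redrawn at little cost in likelihood and with a large gain in prior mass.

### 3.2. Matching upper bounds

For the upper bounds we specify the law of the Cholesky factors.

- **B.3** For some $q\in(0,2]$, the $j$th diagonal entry of $\Xi_n$ has density proportional to $\exp(-\lambda_jx^q)$ on $(0,\infty)$, with $\lambda_j>0$. The entries below the diagonal are centred, nondegenerate normal variables. All these entries are independent.

We measure the prior cost of the true field by
$$\mathcal E(f)=1+\inf_\Lambda\Big\{\mathrm{KL}(\Lambda\,\|\,\Pi)+\int\mathrm{KL}(p_0\,\|\,p_\psi)\,\Lambda(d\psi)\Big\},$$
where $\Lambda$ ranges over probability distributions for $\psi$. This is the variational form of the prior mass condition (Zhang, 2006). The next theorem shows that the sum in (2) is the only further term needed.

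**Theorem 2.** *Let **B.1**–**B.3** hold. There are $c_1,C>0$ such that, whenever $(R+1)^d\le c_1N$, every field $f$ satisfies*
$$\mathcal R(f)\le\frac CN\Big\{\mathcal E(f)+\sum_{n\le R}\min\big(Ns_n^2,\sqrt{h_n}\big)\Big\}.$$

For $\beta,L>0$, let $\mathcal C^\beta(L)$ consist of the fields bounded by $L$ that, for each integer $j\ge1$, lie within uniform distance $Lj^{-\beta}$ of a polynomial of degree less than $j$. By Jackson's theorem, every field of Hölder smoothness $\beta$ belongs to such a class. The classical rate for this smoothness is $N^{-\beta/(2\beta+d)}$ (Stone, 1982). In statements about $\mathcal C^\beta(L)$, constants may depend on $\beta$ and $L$.

**Proposition 3.** *Let **B.2**–**B.3** hold, $\beta\ge\alpha/2-(d-1)/q$, and $N^{1/(2\beta+d)}\le R\le\infty$. Then, for all $f\in\mathcal C^\beta(L)$,*
$$\mathcal E(f)\le C\big(N^{d/(2\beta+d)}+N^{1/(1+\alpha)}\big).$$

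Since $d\ge2$, we have $N^{1/(1+\alpha)}=o(N\varepsilon_N^2)$. The three results above, together with (2), therefore give the following.

**Corollary 4.** *Let **B.1**–**B.3** hold with $\alpha>(d-1)/2$ and $\beta\ge\alpha/2-(d-1)/q$. Suppose that*
$$\max\big(N^{1/(2\beta+d)},N^{2/(2\alpha+d+1)}\big)\le R=o(N^{1/d}).$$

1. *If $\beta\le d\alpha/(d+1)$, then $\mathcal R(f)\le CN^{-2\beta/(2\beta+d)}$ for all $f\in\mathcal C^\beta(L)$.*
2. *If $\beta\ge d\alpha/(d+1)$, then $c\,\varepsilon_N^2\le\mathcal R(f)\le C\varepsilon_N^2$ for all $f\in\mathcal C^\beta(L)$.*

*Under these assumptions, the classical rate is thus attained if and only if $\beta\le d\alpha/(d+1)$.*

The choice $R=\lfloor N^{1/d}/\log N\rfloor$ meets the condition on $R$ for every $\beta>0$. Taking $\alpha$ large and $q$ small, a single prior then attains the classical rates over any prescribed range $0<\beta\le\beta_1$. No prior covered by Theorem 1 attains them for all $\beta$.

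## 4. Tempered posteriors and nugget effects

For fixed $\rho\in(0,1)$, the tempered posterior is $\Pi_\rho(d\psi\mid Y)\propto p_\psi(Y)^\rho\,\Pi(d\psi)$. The likelihood being tempered is that of (1), conditional on the field. Let $\mathcal R_\rho(f)$ be the corresponding risk. It is known that prior mass alone controls tempered posteriors (Zhang, 2006; Bhattacharya, Pati and Yang, 2019; Alquier and Ridgway, 2020). Combined with Proposition 3, that principle gives the next bound.

**Proposition 5.** *Under the assumptions of Proposition 3, for all $f\in\mathcal C^\beta(L)$,*
$$\mathcal R_\rho(f)\le\frac{C}{\rho(1-\rho)}\big(N^{-2\beta/(2\beta+d)}+N^{-\alpha/(1+\alpha)}\big).$$

If the assumptions of Theorem 1 also hold and $\beta>d\alpha/(d+1)$, then $\mathcal R(f)/\mathcal R_\rho(f)$ grows at least like a power of $N$. Tempering is known to repair the inconsistency of specially constructed priors (Barron, Schervish and Wasserman, 1999; Walker and Hjort, 2001). Here it changes the exponent for a prior proposed for data analysis.

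The excess variation in the posterior draws of $Z$ is subtracted from the nugget effects.

**Proposition 6.** *Let **B.1**–**B.3** hold with $(d-1)/2<\alpha<(d+1)/2$. Let $N^{2/(2\alpha+d+1)}\le R\le\infty$ and $\beta>d\alpha/(d+1)$. Then there is $c>0$ such that, uniformly over $f\in\mathcal C^\beta(L)$,*
$$E_0\,\Pi\Big(\sum_{j=1}^k\tau_j^2\le\sum_{j=1}^k\tau_{0,j}^2-c\,\varepsilon_N^2\ \Big|\ Y\Big)\longrightarrow1.$$

Consequently, equal-tailed credible intervals of any fixed level for $\sum_j\tau_j^2$ have coverage tending to zero. The condition $\alpha<(d+1)/2$ says that $\varepsilon_N$ is slower than $N^{-1/4}$. For Bernstein–von Mises theorems on the noise level under sufficiently fast contraction, see de Jonge and van Zanten (2013).

## 5. The bivariate reanalysis model

Alegría et al. (2021, equations (29)–(31)) take $d=k=2$ and $[a,b]=[10^{-4},1]$. Their Cholesky factors have exponential diagonal entries and a normal off-diagonal entry, all with scale proportional to $1/(n+1)$. This is **B.2**–**B.3** with $\alpha=q=1$.

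For separated sites, Theorem 1 shows that the posterior cannot contract faster than $N^{-1/5}$ once $R\ge N^{2/5}$. Neither adding Gegenbauer terms nor changing the fixed scale hyperparameters alters this exponent. With $R=\lfloor\sqrt N/\log N\rfloor$, we obtain the following orders for $f\in\mathcal C^\beta(L)$.

| Smoothness | $\mathcal R(f)^{1/2}$ | $\mathcal R_\rho(f)^{1/2}$ |
|---|---|---|
| $0<\beta\le2/3$ | at most $N^{-\beta/(2\beta+2)}$ | at most $N^{-\beta/(2\beta+2)}$ |
| $2/3<\beta\le1$ | exactly $N^{-1/5}$ | at most $N^{-\beta/(2\beta+2)}$ |
| $\beta>1$ | exactly $N^{-1/5}$ | at most $N^{-1/4}$ |

In the last two rows the posterior underestimates $\tau_1^2+\tau_2^2$ by at least $cN^{-2/5}$. These are asymptotic statements about the model. They do not quantify the error in the published analysis of 1568 standardized bivariate observations.

## 6. Conclusion

For the priors studied here, independence across degrees limits the accuracy of the posterior at every true field. With $s=\alpha/2$, the limit is $N^{-s/(2s+(d+1)/2)}$, which is the classical rate for smoothness $s$ with the dimension $d$ replaced by $(d+1)/2$.

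Our results concern the posterior distribution, with loss measured at the sites. They give no lower bound for the posterior mean. Theorem 1 includes the infinite expansion, but we have proved sharpness only under **B.3** and the truncation in Theorem 2. We have not treated the lower bound for $\alpha\le(d-1)/2$, or observations without noise.

## Appendix A: Proofs

### A.1. Preliminary results

Put
$$\xi=Y-f,\qquad u=Z-f,\qquad r=Y-Z,$$
so that $\xi=u+r$. Their blocks for the $j$th component are $\xi_j,u_j,r_j\in\mathbb R^N$. For every symmetric $\Gamma$,
$$r'\Gamma r-\operatorname{tr}(T\Gamma)=\{\xi'\Gamma\xi-\operatorname{tr}(T_0\Gamma)\}+\operatorname{tr}((T_0-T)\Gamma)-2r'\Gamma u-u'\Gamma u. \tag{3}$$

Let $G_n=(g_n(x_i'x_l))_{i,l\le N}$. By the addition formula, $G_n\succeq0$ has trace $N$ and rank at most $h_n$. Define
$$K_n=B_n\otimes G_n,\qquad K=\sum_{n\le R}K_n,\qquad\kappa_n=\operatorname{tr}K_n=Ns_n^2\|\Xi_n\|_F^2.$$

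We use two joint laws for $(\psi,Y)$:
$$\mathbb P=\Pi(d\psi)\,p_\psi(Y)\,dY,\qquad\mathbb Q=\Pi(d\psi\mid Y)\,p_0(Y)\,dY.$$
The symbol $\mathbb E$ always denotes expectation under $\mathbb Q$. With $M(Y)=\int p_\psi(Y)\,d\Pi$, we have $d\mathbb Q/d\mathbb P=p_0(Y)/M(Y)$. Under $\mathbb P$, given $\psi$, the vector $r$ is $\mathcal N(0,T)$. Under either law, given $Y$, $T$ and all the $\Xi_n$,
$$r\sim\mathcal N(T\Sigma^{-1}Y,H),\qquad\Sigma=K+T,\qquad H=T-T\Sigma^{-1}T. \tag{4}$$
The matrix $H$ is also the conditional covariance of $u$, and it increases with $K$. Hence, if $0\preceq K_-\preceq K$ and $\tilde K=T^{-1/2}K_-T^{-1/2}$, then
$$H\succeq T^{1/2}\tilde K(I+\tilde K)^{-1}T^{1/2}. \tag{5}$$

The first part of the next lemma is a Marcinkiewicz–Zygmund inequality (compare Mhaskar, Narcowich and Ward, 2001).

**Lemma 7.** *All degrees in this lemma are at most $N^{1/d}$, and $A,A_n$ are positive semi-definite $k\times k$ matrices.*

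*(a) If $\operatorname{tr}(A_n\otimes G_n)\le y\,h_n$ for all $n$, then $\|\sum_nA_n\otimes G_n\|\le Cy$.*

*(b) There are variables $\gamma_n\ge0$, depending only on $\xi$, such that $E_0\gamma_n^p\le C_p$ for all $p\ge1$ and, simultaneously for all $A$,*
$$\big|\xi'(A\otimes G_n)\xi-\operatorname{tr}(T_0(A\otimes G_n))\big|\le\operatorname{tr}(A\otimes G_n)\,\gamma_n/\sqrt{h_n}.$$
*Moreover, $\sum_{m<n\le2m}\gamma_n\le Cm$ with probability at least $1-Ce^{-m}$.*

*Proof.* (a) Let $\varrho=1-N^{-1/d}$. The Poisson kernel satisfies
$$\sum_{n\ge0}\varrho^nh_ng_n(\cos\theta)=\frac{1-\varrho^2}{(1-2\varrho\cos\theta+\varrho^2)^{(d+1)/2}}\le\frac{CN}{(1+N^{1/d}\theta)^{d+1}}.$$
By **B.1**, a cap of radius $2^iN^{-1/d}$ contains at most $C2^{id}$ sites. The matrix $\sum_{n\ge0}\varrho^nh_nG_n$ therefore has positive entries and row sums at most $CN$. Since $\varrho^n\ge1/4$ for $n\le N^{1/d}$, we get $\sum_{n\le N^{1/d}}h_nG_n\preceq CNI$. The claim follows from $A_n\preceq(yh_n/N)I$.

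(b) Let $V_n=(\xi_i'G_n\xi_j)_{i,j\le k}-N\operatorname{diag}(\tau_{0,j}^2)$, and put $\gamma_n=N^{-1}\sqrt{h_n}\sum_{i,j}|(V_n)_{ij}|$. The displayed inequality follows from $|A_{ij}|\le\operatorname{tr}A$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a standard normal vector $z$ and a square matrix $Q$,
$$|z'Qz-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt y+\|Q\|y)$$
with probability at least $1-2e^{-y}$. By (a), the matrix $\sqrt{h_n}G_n/N$ has norm at most $C/\sqrt{h_n}$. Its trace is $\sqrt{h_n}$, so its Frobenius norm is bounded. This gives the moment bounds.

For any choice of signs, $\sum_{m<n\le2m}\pm\sqrt{h_n}G_n/N$ has operator norm at most $C/\sqrt{h_m}$ and trace norm at most $Cm\sqrt{h_m}$. Its squared Frobenius norm is thus at most $Cm$. Apply the inequality with $y=2m$, and take a union bound over the $2^m$ choices of signs and the $k^2$ pairs $(i,j)$. $\square$

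**Lemma 8.** *Let $[y]_a^b$ be the point of $[a,b]$ nearest to $y$. There is $\zeta\ge0$ with $\mathbb E\zeta^p\le C_pN^{-p/2}$ for all $p\ge1$, such that for every $j$*
$$\bigg|\tau_j^2-\Big[\tau_{0,j}^2-\frac{\|u_j\|^2+2r_j'u_j}{N-4}\Big]_a^b\bigg|\le\zeta. \tag{6}$$
*In particular,*
$$\|T-T_0\|\le\frac CN\Big(\|u\|^2+\sum_j|r_j'u_j|\Big)+\zeta. \tag{7}$$

*Proof.* Given $Y$ and the other parameters, $w=\tau_j^{-2}$ has density proportional to $e^{-\Phi}$ on $[1/b,1/a]$, where
$$\Phi(w)=\tfrac12w\|r_j\|^2-(N/2-2)\log w.$$
The minimizer on this interval is $w_*=1/v_j$, with $v_j=[\,\|r_j\|^2/(N-4)\,]_a^b$. Since $\Phi''\ge cN$, we have $(w-w_*)\Phi'(w)\ge cN(w-w_*)^2$.

For even $p$, the integral of the derivative of $(w-w_*)^{p-1}e^{-\Phi(w)}$ over the interval is nonnegative. Hence
$$cN\,\mathbb E(w-w_*)^p\le(p-1)\,\mathbb E(w-w_*)^{p-2},$$
and by induction $\mathbb E|\tau_j^2-v_j|^p\le C_pN^{-p/2}$. Set
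$$\zeta=\max_j\Big\{|\tau_j^2-v_j|+\Big|\frac{\|\xi_j\|^2}{N-4}-\tau_{0,j}^2\Big|\Big\}.$$
This variable has the required moments. Inequality (6) follows from $\|r_j\|^2=\|\xi_j\|^2-\|u_j\|^2-2r_j'u_j$, because $[\cdot]_a^b$ is 1-Lipschitz. $\square$

**Lemma 9.** *Write $\mathcal E=\mathcal E(f)$.*

*(a) If the vector $v$ is a function of $\psi$ and $\lambda>0$, then $\mathbb E|r'v|\le\frac12\lambda b\,\mathbb E\|v\|^2+\mathcal E/\lambda$.*

*(b) Suppose that under $\mathbb P$, given some $\sigma$-field, $X$ is centred Gaussian with covariance $V\preceq\sigma I$, where $\sigma>0$ is a constant. Then $\mathbb E\|X\|^2\le2\,\mathbb E\operatorname{tr}V+4\sigma\mathcal E$.*

*Proof.* Changing measure from $\Pi$ to $\Lambda$ and applying Jensen's inequality gives, for $0<\rho\le1$,
$$-E_0\log\int(p_\psi/p_0)^\rho\,d\Pi\le\mathcal E-1. \tag{8}$$
For $\rho=1$ the left side is $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)$. By the Donsker–Varadhan inequality, any variable whose exponential has $\mathbb P$-mean at most 2 therefore has $\mathbb Q$-mean at most $\mathcal E$.

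For (a), apply this to $\lambda|r'v|-\lambda^2b\|v\|^2/2$. For (b), apply it to $\|X\|^2/(4\sigma)-\operatorname{tr}V/(2\sigma)$, using
$$\int e^{\|x\|^2/(4\sigma)}\,\mathcal N(0,V)(dx)=\det\big(I-V/(2\sigma)\big)^{-1/2}\le e^{\operatorname{tr}V/(2\sigma)}. \tag{9}$$
$\square$

### A.2. Proof of Theorem 1

Put
$$m=\lfloor\tfrac12N^{2/(2\alpha+d+1)}\rfloor,\quad\mathcal I=\{m+1,\dots,2m\},\quad t=m^{-(d-1)/2},\quad U=m^{(d+1)/2}.$$
The assumptions give $2m\le\min(R,N^{1/d})$. For $n\in\mathcal I$ we have $Ns_n^2\asymp\sqrt{h_n}\asymp1/t$. Furthermore,
$$U\asymp N\varepsilon_N^2,\qquad tU=m,\qquad U/N\le t,\qquad Nt^2\ge m. \tag{10}$$
Let $\mathcal A=\{\|u\|^2\le\delta U\}$, with $0<\delta\le1$. We show that $\mathbb Q(\mathcal A)\le C/m$ for a suitable fixed $\delta$. We may assume $\Pi(\mathcal A)>0$.

The matrices $W_n=\Xi_n\Xi_n'$ are almost surely positive definite. Fix $\lambda\ge1$ such that the set $\mathcal G=\{W:\lambda^{-1}I\preceq W\preceq\lambda I\}$ has prior probability at least $1/2$. Let $\bar W$ be the prior mean of $W_n$ given $W_n\in\mathcal G$. For $0<\eta\le1/\lambda$ define
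$$S=\{n\in\mathcal I:\operatorname{tr}W_n\le\eta\},\qquad\Gamma=T^{-1}\Big(\sum_{n\in S}s_n^2(\bar W-W_n)\otimes G_n\Big)T^{-1}.$$
Both are functions of $\psi$. We can write $\Gamma=\sum_{n\in S}A_n\otimes G_n$ with $A_n\succeq0$ and $\operatorname{tr}(A_n\otimes G_n)\le C\sqrt{h_n}$. By Lemma 7(a),
$$\|\Gamma\|\le Ct,\qquad\operatorname{tr}\Gamma\le CU. \tag{11}$$
The constants in (11) and in Steps 1 and 2 do not depend on $\eta$ or $\delta$.

*Step 1: a typical event.* Let $\mathcal O$ be the event on which
$$\sum_j|r_j'u_j|\le C_2U,\qquad|r'\Gamma u|\le C_2m,\qquad\sum_{n\in\mathcal I}\gamma_n\le C_2m,\qquad\zeta\le t.$$
We claim that $\mathbb Q(\mathcal A\setminus\mathcal O)\le C/m$ when $C_2$ is large. By Lemmas 7 and 8 and by (10), the last two conditions fail with probability at most $C/m$.

For the first two we bound $M(Y)$ from below, following Ghosal, Ghosh and van der Vaart (2000). Let $\Lambda$ be the prior conditioned on $\mathcal A\cap\{\|T-T_0\|\le1/N\}$. This set has prior mass at least $cN^{-k}\Pi(\mathcal A)$. For $\psi$ in it, $\log(p_\psi/p_0)$ has mean at least $-CU$ and variance at most $CU$ under $p_0$. The same then holds for its $\Lambda$-average. By the inequalities of Jensen and Chebyshev, outside an event of probability $C/U$,
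$$M(Y)\ge\Pi(\mathcal A)\,e^{-C_1U}p_0(Y).$$
There, $d\mathbb Q/d\mathbb P\le e^{C_1U}/\Pi(\mathcal A)$.

Under $\mathbb P$, given $\psi\in\mathcal A$, the variables $r_j'u_j$ and $r'\Gamma u$ are centred Gaussian, with variances at most $bU$ and $Ct^2U$. For large $C_2$, the first two conditions therefore fail with conditional probability at most $e^{-(C_1+1)U}$. Integrating over $\mathcal A$ cancels the factor $\Pi(\mathcal A)$ and proves the claim, uniformly in $f$.

On $\mathcal A\cap\mathcal O$, each of the four terms on the right of (3) is at most $Cm$ in absolute value. For the first, use Lemma 7(b). The second is at most $C(U/N+t)U$ by (7) and (11). The third is controlled by the definition of $\mathcal O$, and the fourth is at most $CtU$. Thus
$$r'\Gamma r\ge\operatorname{tr}(T\Gamma)-Cm\qquad\text{on }\mathcal A\cap\mathcal O. \tag{12}$$

*Step 2: the case $|S|>m/2$.* Fix $S_0\subset\mathcal I$. For any $\psi$ with $S\supset S_0$, construct a random parameter $\psi^*$ by making the following changes, independently for each $n\in S_0$.

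- Replace $\Xi_n$ by a draw $\Xi_n^*$ from its prior conditioned on $W_n^*=\Xi_n^*\Xi_n^{*\prime}\in\mathcal G$.
- Add to $Z_n$ an independent centred Gaussian harmonic of degree $n$ with Schoenberg matrix $s_n^2(W_n^*-W_n)$.

The last matrix is positive semi-definite because $W_n\preceq\eta I\preceq W_n^*$. Write $E^*$ for expectation over these draws.

Suppose that $\psi$ follows the prior conditioned on $S\supset S_0$. Given the old and new factors, the new harmonic is Gaussian with Schoenberg matrix $s_n^2W_n^*$. Hence $\psi^*$ follows the prior conditioned on $W_n\in\mathcal G$ for all $n\in S_0$. With $\pi_\eta=\Pi(\operatorname{tr}W_n\le\eta)$, it follows that
$$\int_{\{S\supset S_0\}}E^*p_{\psi^*}(Y)\,\Pi(d\psi)\le(2\pi_\eta)^{|S_0|}M(Y). \tag{13}$$

Now let $S=S_0$, and put $\Delta=\sum_{n\in S_0}s_n^2(W_n^*-W_n)\otimes G_n$. Averaging over the added harmonics turns $p_{\psi^*}(Y)$ into $\varphi_{T+\Delta}(r)$. Lemma 7(a) gives $\|T^{-1/2}\Delta T^{-1/2}\|\le Ct$. Diagonalizing this matrix yields
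$$\log\frac{\varphi_{T+\Delta}(r)}{\varphi_T(r)}\ge\frac{r'T^{-1}\Delta T^{-1}r}{2(1+Ct)}-\frac12\operatorname{tr}(T^{-1}\Delta).$$
The right side is linear in $\Delta$, and $E^*(T^{-1}\Delta T^{-1})=\Gamma$. By Jensen's inequality, (11) and (12), on $\mathcal A\cap\mathcal O$ we have
$$\log\frac{E^*p_{\psi^*}(Y)}{p_\psi(Y)}\ge-Cm-Ct\operatorname{tr}(T\Gamma)\ge-C_3m.$$
Combine this with (13), and sum over the sets $S_0$ with more than $m/2$ elements. Provided $2\pi_\eta\le1$, we obtain
$$\mathbb Q\big(\mathcal A\cap\mathcal O\cap\{|S|>m/2\}\big)\le2^me^{C_3m}(2\pi_\eta)^{m/2}.$$
Since $\pi_\eta\to0$ as $\eta\to0$, we can fix $\eta$ so that this is at most $e^{-m}$.

*Step 3: the case $|S|\le m/2$.* Here
$$K\succeq K_-:=\eta\sum_{n\in\mathcal I\setminus S}s_n^2\,\frac{W_n}{\operatorname{tr}W_n}\otimes G_n.$$
We have $\operatorname{tr}K_-\ge c\eta U$, and $\|K_-\|\le Ct\le\min(a,1)$ for large $N$. By (5), $H\succeq K_-/2$.

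A Gaussian vector $u$ with covariance $H$, whatever its mean, gives $e^{-\|u\|^2/2}$ an expectation of at most $\det(I+H)^{-1/2}$. Given $Y$, $T$ and the $\Xi_n$, the probability of $\mathcal A$ is therefore at most
$$e^{\delta U/2}\det(I+K_-/2)^{-1/2}\le\exp\big(\delta U/2-\operatorname{tr}K_-/8\big).$$
If $\delta$ is a small enough multiple of $\eta$, this is at most $e^{-cU}$. The three steps together give $\mathbb Q(\mathcal A)\le C/m$. $\square$

### A.3. Proof of Theorem 2

We take $c_1\le1$, so that Lemma 7 applies to all degrees $n\le R$. The constants below do not depend on $c_1$. Put
$$F=\sum_{n\le R}\min(\kappa_n,h_n),\qquad\Theta=\sum_{n\le R}\min\big(Ns_n^2,\sqrt{h_n}\big).$$
The variable $F$ is bounded for each $N$. We first bound the risk by $\mathbb EF$, and then bound $\mathbb EF$ by integration by parts.

*Step 1: reduction to $\mathbb EF$.* For a set $S_0$ of degrees, let $\mathsf P_{S_0}$ be the orthogonal projection of $\mathbb R^{kN}$ onto the span of $f$ and the $\mathbb R^k$-valued harmonics with degrees in $S_0$. Its rank is at most $1+k\sum_{n\in S_0}h_n$.

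In this proof let $S=\{n\le R:\kappa_n>h_n\}$ and $Z^\circ=\sum_{n\notin S}Z_n$. Since $u-Z^\circ$ lies in the range of $\mathsf P_S$,
$$u=\mathsf P_S\xi-\mathsf P_Sr+(I-\mathsf P_S)Z^\circ.$$
Under $\mathbb P$, given $T$ and the $\Xi_n$, both $\mathsf P_Sr$ and $Z^\circ$ are centred Gaussian. Their covariances have traces at most $C(1+F)$ and norms at most $C$, by Lemma 7(a) in the case of $Z^\circ$. Lemma 9(b) bounds their mean squared norms under $\mathbb Q$ by $C(\mathbb EF+\mathcal E)$.

For the remaining term, (9) gives
$$E_0\sum_{S_0}\exp\Big(\frac{\|\mathsf P_{S_0}\xi\|^2}{4b}-(k+1)\sum_{n\in S_0}h_n\Big)\le e^{1/2}\prod_{n\ge0}(1+e^{-h_n})\le C.$$
Keeping only the term $S_0=S$ and using Jensen's inequality, we get $\mathbb E\|\mathsf P_S\xi\|^2\le C(\mathbb EF+1)$. Consequently,
$$\mathbb E\|u\|^2\le C(\mathbb EF+\mathcal E). \tag{14}$$

*Step 2: integration by parts.* Define
$$w_n=\frac{\kappa_n}{1+\kappa_n^2/h_n},\qquad\Gamma_n=T^{-1}K_nT^{-1},\qquad\Gamma=\sum_{n\le R}w_n\Gamma_n.$$
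We have $w_n\le\min(\kappa_n,\sqrt{h_n})$ and $w_n\kappa_n\le h_n$. Together with Lemma 7(a), these bounds give
$$\|\Gamma\|\le C,\qquad\operatorname{tr}\Gamma\le Cc_1N,\qquad\operatorname{tr}\Gamma\le C\sqrt{h_R}\,F. \tag{15}$$

Integrate out the field, and condition on $Y$, $T$ and the factors other than $\Xi_n$. Then $\Xi_n$ has density proportional to $\pi(\Xi_n)\varphi_\Sigma(Y)$, where $\pi$ is its prior density. Its domain is a cone of dimension $k_*=k(k+1)/2$.

Let $\mathcal D$ be the derivative along $\Xi_n\mapsto y\Xi_n$ at $y=1$, and let $\Psi=w_n\pi\varphi_\Sigma(Y)$. The integral $\int y^{k_*}\Psi(y\Xi_n)\,d\Xi_n$ does not depend on $y>0$. Therefore
$$\int(k_*\Psi+\mathcal D\Psi)\,d\Xi_n=0. \tag{16}$$
The logarithmic derivatives of the three factors of $\Psi$ satisfy
$$|\mathcal D\log w_n|\le2,\qquad\mathcal D\log\pi\le C-c\|\Xi_n\|_F^q,$$
$$\mathcal D\log\varphi_\Sigma(Y)=Y'\Sigma^{-1}K_n\Sigma^{-1}Y-\operatorname{tr}(\Sigma^{-1}K_n).$$
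For fixed $Y$, the last expression, $w_n$ and $\varphi_\Sigma(Y)$ are bounded. The tails in **B.3** thus justify differentiating under the integral.

By (4), the last expression is also the conditional mean of $r'\Gamma_nr-\operatorname{tr}(T\Gamma_n)$. Normalizing (16), taking expectations and summing over $n$, we obtain
$$0\le\mathbb E\Big[\sum_{n\le R}w_n\big(C-c\|\Xi_n\|_F^q\big)+r'\Gamma r-\operatorname{tr}(T\Gamma)\Big]. \tag{17}$$

We expand the last two terms by (3). Since $\|\Gamma u\|^2\le Cu'\Gamma u$, Lemma 9(a) gives
$$2\,\mathbb E|r'\Gamma u|\le\tfrac12\mathbb E\,u'\Gamma u+C\mathcal E.$$
Next, $\mathbb E\,u'\Gamma u\ge\mathbb E\operatorname{tr}(\Gamma H)$ by (4). Let $\mu_i$ be the nonzero eigenvalues of $T^{-1/2}K_nT^{-1/2}$. There are at most $kh_n$ of them, and their sum is comparable to $\kappa_n$. By (5) with $K_-=K_n$ and the Cauchy–Schwarz inequality,
$$\operatorname{tr}(\Gamma_nH)\ge\sum_i\frac{\mu_i^2}{1+\mu_i}\ge\frac{(\sum_i\mu_i)^2}{\sum_i(1+\mu_i)}\ge\frac{c\,\kappa_n^2}{h_n+\kappa_n}.$$
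Using Lemma 7(b) for the first term of (3), we turn (17) into
$$0\le\mathbb E\sum_{n\le R}X_n+\mathbb E\big[\|T-T_0\|\operatorname{tr}\Gamma\big]+C\mathcal E, \tag{18}$$
where, for some constant $c_2>0$,
$$X_n=w_n\Big\{C+\frac{C\kappa_n\gamma_n}{\sqrt{h_n}}-c_2\|\Xi_n\|_F^q-\frac{c_2\kappa_n^2}{h_n+\kappa_n}\Big\}.$$

*Step 3: a bound for each degree.* We claim that
$$X_n\le-\frac{c_2}8\min(\kappa_n,h_n)+C(1+\gamma_n)^{6+4/q}\big\{\min(Ns_n^2,\sqrt{h_n})+h_n^{-2}\big\}. \tag{19}$$

Suppose first that $\kappa_n\le h_n$. Then $\kappa_n^2/(h_n+\kappa_n)\ge\kappa_n^2/(2h_n)$, and
$$\frac{C\kappa_n\gamma_n}{\sqrt{h_n}}\le\frac{c_2\kappa_n^2}{4h_n}+C\gamma_n^2.$$
Since $w_n(1+\kappa_n^2/h_n)=\kappa_n$, it follows that
$$X_n\le-\frac{c_2}4\kappa_n+w_n\big\{C(1+\gamma_n)^2-c_2\|\Xi_n\|_F^q\big\}.$$
The expression in braces is positive only if $\|\Xi_n\|_F^2\le C(1+\gamma_n)^{4/q}$. In that case
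$$w_n\le\min(\kappa_n,\sqrt{h_n})\le C(1+\gamma_n)^{4/q}\min(Ns_n^2,\sqrt{h_n}),$$
which gives (19).

Suppose next that $\kappa_n>h_n$. Then $w_n\le1$ and $h_n/2\le w_n\kappa_n\le h_n$, so
$$X_n\le C(1+\gamma_n)\sqrt{h_n}-c_2h_n/4.$$
The first term exceeds $c_2h_n/8$ only if $\sqrt{h_n}\le C(1+\gamma_n)$. It is then at most $C(1+\gamma_n)^6h_n^{-2}$. This proves (19).

The $\gamma_n$ have bounded moments, and $\sum_nh_n^{-2}<\infty$. Hence (18) and (19) yield
$$\mathbb EF\le C(\Theta+\mathcal E)+C\,\mathbb E\big[\|T-T_0\|\operatorname{tr}\Gamma\big]. \tag{20}$$

*Step 4: the nugget term.* By (7), (15), Lemma 9(a) and (14),
$$\mathbb E\big[\|T-T_0\|\operatorname{tr}\Gamma\big]\le Cc_1(\mathbb EF+\mathcal E)+\mathbb E[\zeta\operatorname{tr}\Gamma].$$
For any $\epsilon>0$ we have $\zeta\le\epsilon/\sqrt{h_R}+\zeta^{d+1}(\sqrt{h_R}/\epsilon)^d$. Moreover, $h_R^{d/2}\le CN^{(d-1)/2}$ and $\mathbb E\zeta^{d+1}\le CN^{-(d+1)/2}$. The two trace bounds in (15) therefore give
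$$\mathbb E[\zeta\operatorname{tr}\Gamma]\le C\epsilon\,\mathbb EF+C\epsilon^{-d}.$$
Fix $\epsilon$ and $c_1$ so small that the multiples of $\mathbb EF$ on the right of (20) add up to at most $\mathbb EF/2$. Then $\mathbb EF\le C(\Theta+\mathcal E)$. Since $\mathcal R(f)=\mathbb E\|u\|^2/N$, the theorem follows from (14). $\square$

### A.4. Proof of Proposition 3

As in Gao and Zhou (2016), we avoid a logarithmic loss by tuning the scale of each block. Let $J=\lceil N^{1/(2\beta+d)}\rceil$ and $\ell=N^{1/(1+\alpha)}$.

Choose a polynomial $\bar f$ of degree less than $J$ within uniform distance $LJ^{-\beta}$ of $f$, and let $\bar f_n$ be its harmonic components. Comparing $\bar f$ with the approximation of degree less than $j$ gives $\sum_{n\ge j}\|\bar f_n\|_{L^2}^2\le4L^2j^{-2\beta}$ for $1\le j\le J$. Also $\|\bar f_0\|_{L^2}\le2L$. Summing over dyadic blocks, we get
$$\sum_{n<J}(n+1)^{2\beta+1}\|\bar f_n\|_{L^2}^2\le CJ. \tag{21}$$
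We build $\Lambda$ as a product of three parts.

*Degrees $n<J$.* Put
$$v_n=\frac1N\Big(\frac J{n+1}\Big)^{2\beta+1},\qquad y_n^2=\frac{h_nv_n}{s_n^2}\asymp\Big(\frac{n+1}J\Big)^{d-1}(n+1)^{\alpha-2\beta}.$$
The assumption on $\beta$ gives $y_n^q\le CJ^{d-1}$, and clearly $\log(1/y_n)\le C\log(J+1)$.

Condition $\Xi_n$ to have diagonal entries in $[y_n,2y_n]$ and other entries of absolute value at most $y_n/(2k)$. By **B.3**, this event has probability at least $\exp(-CJ^{d-1})$. On it, the singular values of $\Xi_n$ lie in $[y_n/2,5y_n/2]$, so the eigenvalues of $B_n/h_n$ are comparable to $v_n\ge1/N$.

Let the $z_{n,l}$ be independent Gaussian vectors with covariance $I/N$, centred at the coefficients of $\bar f$. By the formula for the divergence between Gaussian laws and by (21), these degrees contribute to $\mathrm{KL}(\Lambda\,\|\,\Pi)$ at most
$$CJ^d+C\sum_{n<J}\Big\{h_n\big(1+\log(Nv_n)\big)+\frac{\|\bar f_n\|_{L^2}^2}{v_n}\Big\}\le CJ^d.$$

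*Degrees $J\le n\le R$.* Here $\kappa_n=(\ell/(n+1))^{1+\alpha}\|\Xi_n\|_F^2$. For these degrees, condition the prior on
$$\kappa_n\le1\ \text{ whenever }n+1\le\ell,\qquad\sum_{n+1>\ell}\kappa_n\le C\ell.$$
By **B.3**, $\Pi(\|\Xi_n\|_F\le y)\ge cy^{k(k+1)/2}$ for $y\le1$. The first event thus has probability at least
$$\exp\Big(-C\sum_{n+1\le\ell}\Big\{1+\log\frac\ell{n+1}\Big\}\Big)\ge e^{-C\ell}.$$
The second event is independent of the first, and has probability at least $1/2$ by Markov's inequality. These degrees therefore contribute at most $C\ell$.

*Nugget effects.* Condition on $\|T-T_0\|\le1/N$. This contributes at most $C\log N\le CJ^d$.

Under $\Lambda$ we have $\mathrm{KL}(p_0\,\|\,p_\psi)\le C(1+\|u\|^2)$. By the addition formula,
$$\int\|u\|^2\,d\Lambda=\|\bar f-f\|^2+k\sum_{n<J}h_n+\int\sum_{J\le n\le R}\kappa_n\,d\Lambda\le C(J^d+\ell).$$
Hence $\mathcal E(f)\le C(J^d+\ell)$. $\square$

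### A.5. Proof of Proposition 5

We recall the standard argument. Let $\omega(\psi)=-\log\int p_\psi^\rho\,p_0^{1-\rho}\,dY$. Evaluating this Gaussian integral gives
$$\omega(\psi)\ge\frac{\rho(1-\rho)}2\,u'\big(\rho T_0+(1-\rho)T\big)^{-1}u\ge\frac{\rho(1-\rho)}{2b}\|u\|^2.$$
By Fubini's theorem,
$$E_0\Big[\int(p_\psi/p_0)^\rho\,d\Pi\cdot\int e^{\omega(\psi)}\,\Pi_\rho(d\psi\mid Y)\Big]=1.$$
Jensen's inequality and (8) now give $E_0\int\omega\,d\Pi_\rho(\cdot\mid Y)\le\mathcal E(f)$. It remains to apply Proposition 3. $\square$

### A.6. Proof of Proposition 6

The inequality $\beta>d\alpha/(d+1)$ implies $\beta>\alpha/2$ and $1/(2\beta+d)<2/(2\alpha+d+1)$. Proposition 3 therefore applies, and gives $\mathcal E(f)=o(N\varepsilon_N^2)$ uniformly over $\mathcal C^\beta(L)$.

Put $\chi_j=r_j'u_j/\|u_j\|$, with $\chi_j=0$ if $u_j=0$. By Lemma 9(b), $\mathbb E\chi_j^2\le C\mathcal E(f)$. Since $\|u_j\|^2+2r_j'u_j\ge\|u_j\|^2/2-2\chi_j^2$, inequality (6) gives
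$$\tau_{0,j}^2-\tau_j^2\ge\min\Big(\tau_{0,j}^2-a,\frac{\|u_j\|^2}{2N}\Big)-\frac{2\chi_j^2}{N-4}-\zeta.$$
Because $\alpha<(d+1)/2$, we have $N^{-1/2}=o(\varepsilon_N^2)$. The last two terms are thus $o(\varepsilon_N^2)$ in $\mathbb Q$-probability. By Theorem 1, the sum over $j$ of the minima is at least $c\,\varepsilon_N^2$ with $\mathbb Q$-probability tending to one. All these bounds are uniform over $\mathcal C^\beta(L)$. $\square$

## References

- AGAPIOU, S. and CASTILLO, I. (2024). Heavy-tailed Bayesian nonparametric adaptation. *Ann. Statist.* **52** 1433–1459.
- ALEGRÍA, A., BISSIRI, P. G., CLEANTHOUS, G., PORCU, E. and WHITE, P. (2021). Multivariate isotropic random fields on spheres: Nonparametric Bayesian modeling and $L^p$ fast approximations. *Electron. J. Stat.* **15** 2360–2392.
- ALQUIER, P. and RIDGWAY, J. (2020). Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.* **48** 1475–1497.
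- BARAUD, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8** 577–606.
- BARRON, A., SCHERVISH, M. J. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.
- BHATTACHARYA, A., DUNSON, D. B., PATI, D. and PILLAI, N. S. (2016). Sub-optimality of some continuous shrinkage priors. *Stochastic Process. Appl.* **126** 3828–3842.
- BHATTACHARYA, A., PATI, D. and YANG, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* **47** 39–66.
- CASTILLO, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* **2** 1281–1299.
- CASTILLO, I., KERKYACHARIAN, G. and PICARD, D. (2014). Thomas Bayes' walk on manifolds. *Probab. Theory Related Fields* **158** 665–710.
- DAI, F. and XU, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, New York.
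- DE JONGE, R. and VAN ZANTEN, H. (2013). Semiparametric Bernstein–von Mises for the error standard deviation. *Electron. J. Stat.* **7** 217–243.
- DURASTANTI, C. (2026). Spectral Bayesian regression on the sphere. arXiv:2601.20528.
- GAO, C. and ZHOU, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* **44** 318–345.
- GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.
- MHASKAR, H. N., NARCOWICH, F. J. and WARD, J. D. (2001). Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* **70** 1113–1130.
- ROSA, P., BOROVITSKIY, V., TERENIN, A. and ROUSSEAU, J. (2023). Posterior contraction rates for Matérn Gaussian processes on Riemannian manifolds. *Advances in Neural Information Processing Systems* **36**.
- RUDELSON, M. and VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18** no. 82.
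- SCHOENBERG, I. J. (1942). Positive definite functions on spheres. *Duke Math. J.* **9** 96–108.
- STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.
- WALKER, S. and HJORT, N. L. (2001). On Bayesian consistency. *J. R. Stat. Soc. Ser. B* **63** 811–821.
- YAGLOM, A. M. (1987). *Correlation Theory of Stationary and Related Random Functions. Volume I.* Springer, New York.
- ZHANG, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.* **34** 2180–2210.
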